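\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}

\title{Connected Components of Semirandom Graphs\\ from Adjacency Lists with $\Oh(n)$ Total Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Łącki, Mirrokni and Włodarczyk gave an $\Oh(\log\log n)$-round MapReduce algorithm for connected components of graphs in which every component consists of a random graph of average degree at least a suitable multiple of $\log n$, plus arbitrary extra edges. Their algorithm may send all $m$ edges in every round, and so may the later algorithms for general graphs of low diameter.

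We show that if such a graph is stored as adjacency lists and the machines share a short random seed, then $\Oh(n)$ words of communication suffice for the entire computation, however large $m$ is. This is the size of the output. The algorithm works in the MPC model with $\Oh(n^\delta)$ words per machine and succeeds with high probability. It takes $\Oh(\log\log n)$ rounds, and $\Oh(1+\log\log_d n)$ rounds when the random part is known to have average degree at least $d$. Under the one-versus-two cycles conjecture, we prove that this number of rounds is optimal on these graphs.
\end{abstract}

\section{Introduction}

Two quantities largely determine the cost of a graph algorithm in a MapReduce-like system: the number of rounds and the amount of data shuffled between machines. We study both for connected components, in the Massively Parallel Computation (MPC) model with memory per machine strongly sublinear in the number $n$ of vertices.

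Łącki, Mirrokni and Włodarczyk~\cite{lmw} introduced the class $\G(n,p)$ of graphs obtained by adding edges to $G(n,p)$. Their main theorem~\cite[Theorem~5.5]{lmw} finds the components in $\Oh(\log\log n)$ rounds when each of them comes from this class, with average random degree at least $(4+4c)\ln n$. Subsequent work extended this bound to all graphs of polylogarithmic diameter~\cite{bdelm,cc}. The communication of these algorithms is less satisfactory, in two respects.
\begin{itemize}
\item Each round may send $\Theta(m)$ words, where $m$ is the number of edges. In the class $\G(n,p)$ this number is $\Omega(n\log n)$ and can be quadratic, whereas the answer occupies $n$ words.
\item The linear-work algorithm of Farhadi, Liu and Shi~\cite{fls} needs a large spectral gap to be fast, and the class provides none. Take $p=\Theta(\log n/n)$ and turn each half of the vertices into a clique. The normalized gap drops to $\Oh(\log n/n)$.
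\end{itemize}
We ask how many of the edges have to leave the machines that store them.

\subsection{Our contributions}

Call a graph \emph{$d$-semirandom} if each component comes from a class $\G(n_i,p_i)$ with $n_ip_i\ge d$. Assume that it is stored as adjacency lists and that the machines share a random seed of $\Oh(\log n)$ words. For any given $d\ge(4+4c)\ln n$, we find the components with probability $1-\Oh(n^{-c})$ using
\[
\Oh(1+\log\log_d n)\text{ rounds}\qquad\text{and}\qquad \Oh(n)\text{ words of communication in total}
\]
(Theorem~\ref{thm:main}). For the bound of $\Oh(\log\log n)$ rounds, $d$ need not be known. The extra edges may be chosen by an adversary who has seen the random ones. In fact, we only use that each component has a spanning expander of at least logarithmic degree (Theorem~\ref{thm:sparse}).

The best previous bounds for these graphs, from~\cite{bdelm,cc}, are the same number of rounds with $\Oh(m)$ words in each. At $d=\Theta(\log n)$ we therefore reduce the total from $\Oh(m\log\log n)$ to $\Oh(n)$. The saving is a factor $\Omega(\log n\log\log n)$ throughout the class, and it is polynomial when $m=n^{1+\Omega(1)}$.

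We do not improve the round bound of~\cite{bdelm}. Under the one-versus-two cycles conjecture this is impossible, even for algorithms that are correct only on semirandom graphs (Theorem~\ref{thm:lb}).

The storage assumption matters. Grouping edges by vertex is also how the contraction step is implemented in~\cite{lmw}, but an unordered edge list must first be sorted once, which costs $\Oh(m)$ words. Our bound then covers everything after that sort. We do not bound local computation by $\Oh(n)$, and we claim no improvement for general graphs.

The main observation is that the hidden random graph stays an expander under every contraction. Suppose that each vertex $v$ lies in a low-diameter part with $\Omega(\deg v)$ vertices. If every vertex samples $\Oh(1)$ edges, then every part samples $\Omega(\log n)$ edges of the hidden graph, whatever the adversary has added. This is enough to connect the parts with low diameter. Most of the work goes into producing such parts with $\Oh(n)$ words.

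\subsection{Related work}

For components of diameter at most $D$, Andoni et al.~\cite{andoni} obtained $\Oh(\log D\cdot\log\log_{m/n}n)$ rounds. Behnezhad et al.~\cite{bdelm} replaced the product by a sum. Their result was derandomized by Coy and Czumaj~\cite{cc} and carried to the PRAM by Liu, Tarjan and Zhong~\cite{ltz}. For normalized spectral gap $\lambda$, the bound $\Oh(\log(1/\lambda)+\log\log n)$ is due to Assadi, Sun and Weinstein~\cite{asw}, and it is achieved with $\Oh(m+n)$ work in~\cite{fls}.

Communication $o(m)$ is known to be possible when vertices know their neighbors. Linear sketches~\cite{agm,kkt} give $n\operatorname{polylog}n$ words, but they are decoded either on one large machine or in a nearly logarithmic number of phases. In the congested clique, where a node can receive $n$ words per round, Pemmaraju and Sardeshmukh~\cite{ps} give very fast algorithms with $o(m)$ messages. Sampling $k$ edges per vertex leaves few components and few edges between them~\cite{gnt,holm,chen}; these results do not bound the diameter of the sample.

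The closest earlier route to our result is through rumor spreading. By a theorem of Giakkoupis~\cite{giak}, polylogarithmically many random edges per vertex of a vertex expander form a graph of polylogarithmic diameter. Combined with~\cite{bdelm}, this gives $\Oh(\log\log n)$ rounds and $n\operatorname{polylog}n$ words on our inputs. We remove all logarithmic factors from the communication, and we obtain the conditionally optimal number of rounds at every density.

Several ingredients are borrowed. Grouping vertices by a marked neighbor is a variant of the contractions in~\cite{lmw,gp,apers}. Lemma~\ref{lem:sample} combines sampling by degree~\cite{st} with the eigenvalue bound on diameter~\cite{chung}. Our Thinning routine is a spanner construction in the style of~\cite{bs,biswas}, run on edge samples in the spirit of~\cite{karger}. Treating clusters with many incoming pointers separately, to obtain concentration, follows~\cite{bdelm}.

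\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the model and the cited tools, and Section~\ref{sec:algos} describes the algorithms. Section~\ref{sec:main} proves the properties that hold on every input. Section~\ref{sec:random} treats random graphs and ends with the main theorem. Lower bounds are in Section~\ref{sec:lb}.

\section{Preliminaries}\label{sec:prelim}

The input is a simple graph $G$ on $V=[n]$ with $m$ edges. Degrees always refer to $G$, and a vertex $v$ has \emph{class} $j$ if $2^j\le\deg v<2^{j+1}$. The ball of radius $r$ around $v$ in a graph $F$ is $B_F(v,r)$.

We fix constants $c>0$ and $0<\delta<1$, and assume that $n$ is large. \emph{With high probability} (w.h.p.) means with probability $1-\Oh(n^{-c})$. The letter $k$ denotes a sufficiently large integer depending on $c$. Hidden constants may depend on $c$ and $\delta$.

Let $h(t)=1-t+t\ln t$. Then $h(1/6)>1/2$, $h(3)>5/4$, and $h(1\pm\eta)\ge\eta^2/3$ for $0<\eta<1$.

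\begin{theorem}[{Tropp~\cite[Theorem~1.1]{tropp}}]\label{thm:tropp}
Let $Y$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $\tau$. Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $\mathbb E[Y]$. For $0<s<1<t$,
\[
\mathbb P[\lambda_{\min}(Y)\le s\mu_{\min}]\le Ne^{-h(s)\mu_{\min}/\tau},\qquad
\mathbb P[\lambda_{\max}(Y)\ge t\mu_{\max}]\le Ne^{-h(t)\mu_{\max}/\tau}.
\]
\end{theorem}

\subsection{Massively Parallel Computation model}

A word has $\Oh(\log n)$ bits. Let $S=\lceil n^\delta\rceil$. Each machine stores $\Oh(S)$ words, and in one round it sends and receives $\Oh(S)$ words. Local computation is free. The \emph{total communication} is the number of words sent by all machines in all rounds.

The graph is \emph{stored as adjacency lists} if the lists of the vertices $1,\dots,n$ are concatenated and cut into blocks of $S$ entries, one block per \emph{storage machine}. An edge $uv$ appears as $(u,v)$ in the list of $u$ and as $(v,u)$ in the list of $v$. The order within a list is arbitrary. There are also $\Theta(n/S)$ \emph{workers}. They start with the position and length of each list, and they must end with a component label for each vertex. All machines know a common random seed of $\Oh(\log n)$ words. The input is independent of the seed and of all other coins of the algorithm.

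Sorting and prefix sums take $\Oh(1)$ rounds in linear total space~\cite{gsz}. Hence the workers can sort or aggregate $t=\Oh(n)$ items with $\Oh(t+n/S+S)$ words, by first packing the items onto $\Oh(1+t/S)$ workers. We pay the term $n/S+S$ only polylogarithmically often, and omit it from now on. The following operations also take $\Oh(1)$ rounds.
\begin{itemize}
\item \emph{Lookups.} Reading $t=\Oh(n)$ cells of a distributed array costs $\Oh(t)$ words, regardless of the length of the array. We remove duplicate requests first, so no machine is asked for more cells than it holds.
\item \emph{Probes.} A vertex \emph{probes} by looking up a uniformly random entry of its list.
\item \emph{Sampling.} A vertex $v$ \emph{samples at rate} $q_v\le1$ by reading each entry of its list independently with probability $q_v$. If $\sum_vq_v\deg v=\Oh(n)$, all vertices can do so with $\Oh(n)$ words w.h.p. We cut each list into segments of length at most $\lceil1/q_v\rceil$, spread the descriptions of the $\Oh(n)$ segments evenly over the workers, and let the workers draw the positions.
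\end{itemize}

Coy and Czumaj~\cite[Theorem~6.5]{cc} find the components of a graph with $N$ vertices, $M\ge2N$ edges and component diameters at most $D$ deterministically in $\Oh(1+\log D+\log\log_{M/N}N)$ rounds. They use $\Oh(N^\delta)$ words per machine and $\Oh(M)$ total space, and do not need to know $D$. We apply their result to graphs much smaller than $n$.

\begin{lemma}\label{lem:finish}
Let $\ln n\le z\le n^{1/4}$. Suppose that the workers hold a graph with at most $n/z^2$ nodes, at most $n/z$ edges and component diameters at most $D$. Its components can be found in $\Oh(1+\log D+\log\log_zn)$ rounds with $\Oh(n)$ words.
\end{lemma}
\begin{proof}
Add $\lceil n/z^3\rceil$ disjoint cliques on $\lceil z\rceil$ new nodes each. Now $N=\Theta(n/z^2)$ and $M=\Theta(n/z)$, so the algorithm of~\cite{cc} has the stated number of rounds. That number is $\Oh(\log n)$, and each round sends $\Oh(n/z)$ words.
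\end{proof}

\section{Our algorithms}\label{sec:algos}

We describe three routines and then two algorithms built from them. Put $x=\lceil\ln^3n\rceil$. A run is aborted if a step cannot be carried out, or if it exceeds the communication or memory bounds proved below.

\paragraph{HashGrouping}
The input is a set $Z$ of non-isolated vertices. The seed defines a $\Theta(\log n)$-wise independent hash function $\rho\colon V\to[0,1]$, uniform up to inverse polynomial precision. A vertex $u$ is \emph{$w$-marked} if $\rho(u)\le k\ln n/w$.

Initially each vertex of $Z$ is the representative of its own group. For $i=1,\dots,\lceil2/\delta\rceil$, a representative of class $j$ sets $w=\min\{2^j,\lceil\sqrt S\rceil^i\}$. It asks each machine that stores some of its first $w$ neighbors for one $w$-marked vertex among them, and it picks one of the answers. Groups whose representatives have the same class and the same pick are merged, and one of these representatives is kept.

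\paragraph{ProbeContraction}
We maintain a partition of $V$ into \emph{clusters}, initially singletons. The \emph{head} of a cluster is one of its vertices of maximum degree. There are $\lceil\log_{24/23}x^2\rceil$ phases.

In a phase every head probes once. In addition, every vertex probes independently with probability $8/\ln n$. A cluster whose probes reach other clusters points to one of them. A cluster with at least five incoming pointers becomes a \emph{leader}, and every other cluster becomes a leader independently with probability $1/2$. Each non-leader that points to a leader is merged into it.

\paragraph{Thinning}
The input is a graph $H$ held by the workers, and the output is a graph $H'$ on the same nodes. Let $\beta_i=2^{2^i}$, and let $L$ be the least index with $\beta_L\ge\sqrt n$. At level $0$, every node is the center of its own \emph{cell}.

At level $i<L$, select each cell with probability $1/\beta_i$ and sample each edge of $H$ with probability $1/\ln n$, using fresh independent coins. An unselected cell that has a sampled edge to a selected cell joins one such cell, and the two centers become adjacent in $H'$. The other unselected cells \emph{retire}. The enlarged selected cells keep their centers and form level $i+1$. At level $L$, all cells retire.

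Finally, for each edge $uv$ of $H$, take the first level at which the cell of $u$ or the cell of $v$ retires. If the two cells at that level are different, make their centers adjacent in $H'$. Duplicate edges are removed.

\paragraph{GroupAndSample}
This algorithm is given a parameter $d\ge\ln^9n$. Run HashGrouping on $V$, and let $X(v)$ be the group of $v$. Each vertex $v$ samples at rate $\min\{1,2/(\sqrt d\,|X(v)|)\}$. Contract the groups in the sampled graph, and apply Lemma~\ref{lem:finish} with $z=d^{1/4}$.

\paragraph{GrowAndSample}
Run ProbeContraction, after which the clusters stay fixed. Let $F$ be the graph on $V$ in which every cluster is a clique. These cliques are not stored explicitly. Then perform the following steps.
\begin{enumerate}
\item Every head probes $\lceil k\ln n\rceil$ times, and every vertex probes $k$ times. A cluster is \emph{open} if one of its probes leaves it.
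\item Every vertex $v$ in an open cluster of size less than $x$ adds the first $\min\{x,\deg v\}$ edges of its list to $F$.
\item Run HashGrouping on the heads of the open clusters, and join each such head to its representative in $F$. A representative of class $j$ probes $\lceil k(2^j/x+\ln n)\rceil$ times and adds these edges to $F$.
\item Every vertex $v$ samples at rate $\min\{1,k/\deg v\}$ and adds these edges to $F$.
\item Contract the clusters in $F$. Discard loops, and set aside isolated nodes as finished components. Apply Thinning, and then Lemma~\ref{lem:finish} with $z=\ln n$.
\end{enumerate}

Both algorithms end by copying the label of each contracted node to its vertices, which takes $\Oh(1)$ rounds and $\Oh(n)$ words.

\section{Main properties of the algorithms}\label{sec:main}

Nothing in this section assumes that the input is random. We first show that vertices of high degree fall into few groups.

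\begin{lemma}\label{lem:group}
W.h.p., HashGrouping takes $\Oh(1)$ rounds and $\Oh(n)$ words, and leaves $\Oh(n\log n/2^j)$ groups of each class $j$. Every group lies in one component of $G$. The sum, over all groups, of the maximum degree in the group is $\Oh(n\log^2n)$.
\end{lemma}
\begin{proof}
Apply the Chernoff bound for limited independence~\cite{sss} and a union bound. W.h.p., for every integer $1\le w\le n$, at most $2kn\ln n/w$ vertices are $w$-marked, and every prefix of length $w$ of a list contains a $w$-marked vertex.

Thus every representative obtains a pick, and an iteration with parameter $w$ leaves at most $2kn\ln n/w$ groups in the class. In the last iteration $w=2^j$. Summing over the $\Oh(\log n)$ classes gives the bound on maximum degrees. Merged representatives have a common neighbor, so groups stay inside components.

A representative contacts at most $2+w/S$ machines, and $w\le S$ in the first iteration. Afterwards $w$ grows by a factor of at most $\lceil\sqrt S\rceil$ per iteration. The bound on the number of groups from the previous iteration then shows that there are $\Oh(|Z|+n\log^2n/\sqrt S)$ requests. A storage machine receives at most one request for each list that meets its block, so its load is $\Oh(S)$.
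\end{proof}

We cannot afford to process even $\Theta(n)$ edges in each of $\log\log n$ rounds. Thinning makes only one pass over all of them.

\begin{lemma}\label{lem:thin}
Let $H$ have at most $N=n/\ln^5n$ nodes and $\Oh(n)$ edges. W.h.p., Thinning takes $\Oh(\log\log n)$ rounds and $\Oh(n)$ words, and $H'$ has at most $n/\ln n$ edges. The graphs $H$ and $H'$ have the same components, and distances grow by a factor $\Oh(\log\log n)$.
\end{lemma}
\begin{proof}
Every edge of $H'$ joins nodes of one component of $H$. A node that belongs to a cell of level $i$ is within distance $i$ of its center in $H'$. So the endpoints of an edge of $H$ are at distance at most $2L+1$ in $H'$, and $L=\Oh(\log\log n)$.

Each node is a center at level $i$ independently with probability $\prod_{i'<i}\beta_{i'}^{-1}=2/\beta_i$. By the Chernoff bound, w.h.p.\ there are at most $4N/\beta_i$ cells at each level $i<L$, and at most $4N/\sqrt n$ cells at level $L$.

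Condition on the cells of a level $i<L$, and consider a cell that is adjacent in $H$ to $y$ other cells of this level. Fix one edge to each of them. For each of these $y$ cells independently, the cell is selected and its edge is sampled with probability $1/(\beta_i\ln n)$. So our cell retires with probability at most $\exp(-y/(\beta_i\ln n))$. W.h.p., every cell that retires at level $i$ is therefore adjacent to $\Oh(\beta_i\log^2n)$ cells. Joins contribute at most $N$ edges, and hence
\[
|E(H')|\le N+\Oh(LN\log^2n)+16N^2/n\le n/\ln n .
\]

Each level handles the nodes and $\Oh(n/\log n)$ sampled edges in $\Oh(1)$ rounds. For every node we record its retirement level and its center at each level, which takes $\Oh(NL)$ words. The final pass then needs $\Oh(1)$ lookups per edge.
\end{proof}

The next lemma turns large overlapping balls into large disjoint parts. It is used only in the analysis, and the partition is never computed.

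\begin{lemma}\label{lem:partition}
Let $F$ be a graph on a set $U$, and let $g\colon U\to[1,n]$ satisfy $|B_F(v,r)|\ge g(v)$ for all $v$. Then $U$ has a partition in which the part of each $v$ has at least $g(v)/2$ vertices, and any two vertices of one part are at distance $\Oh(r\log n)$ in $F$.
\end{lemma}
\begin{proof}
Round $g$ down to powers of two, and process its values $y$ in decreasing order. Choose a maximal family of pairwise disjoint balls $B_F(v,r)$ with $g(v)=y$ that contain no assigned vertex. Make each of them a part with center $v$. By maximality, every vertex of value $y$ that is still unassigned now has an assigned vertex in its ball. Simultaneously put each of them into the part of such a vertex.

At this point all parts have at least $y$ vertices, and every vertex assigned in this step has value at most $y$. This gives the size bound. After $i$ steps, every assigned vertex is within distance $(i+1)r$ of its center. There are $\Oh(\log n)$ steps.
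\end{proof}

Finally, the answer can be checked when the input is not known to be semirandom. We use the cancellation idea of~\cite{agm,kkt}.

\begin{lemma}\label{lem:check}
On any graph, a partition returned by either algorithm refines the partition into components. Whether the two are equal can be decided w.h.p.\ in $\Oh(1)$ rounds with $\Oh(n+m/S)$ words.
\end{lemma}
\begin{proof}
All merges and added edges stay inside components. For the test, use a fresh part of the seed to pick $y_1,y_2$ uniformly from a prime field of size $\Theta(n^{c+2})$. For each returned set $X$, compute
\[
\sum_{v\in X}\ \sum_{u:\,uv\in E(G)}\bigl(y_1^vy_2^u-y_1^uy_2^v\bigr).
\]
A storage machine contributes one partial sum for each list that meets its block. Edges inside $X$ cancel, so this polynomial is zero exactly when no edge leaves $X$. Its degree is at most $2n$, and the Schwartz--Zippel lemma bounds the error.
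\end{proof}

If a run aborts or fails this test, one can fall back on~\cite{cc}. The test is not needed for the results below.

\section{$\Oh(n)$ total communication in random graphs}\label{sec:random}

\begin{definition}
As in~\cite{lmw}, a distribution belongs to $\G(n,p)$ if it can be coupled with $G(n,p)$ so that it always contains $G(n,p)$ as a spanning subgraph. A random graph $G$ on $[n]$ is \emph{$d$-semirandom} if there is a fixed partition $U_1,U_2,\dots$ of $[n]$ such that no edge joins different parts, and the distribution of each $G[U_i]$ belongs to $\G(|U_i|,p_i)$ for some $p_i$ with $|U_i|p_i\ge d$.
\end{definition}

\begin{definition}
Let $0<a\le b$. A graph $R$ on a set $U$ with $|U|\ge2$ is an \emph{$(a,b)$-expander} if every $f\colon U\to\mathbb R$ with sum zero satisfies
\[
a\|f\|^2\le\sum_{uv\in E(R)}(f(u)-f(v))^2\le b\|f\|^2 .
\]
\end{definition}

Taking $f=\mathbf 1_C-|C|/|U|$ shows that at least $a|C|(1-|C|/|U|)$ edges of $R$ leave any set $C\subseteq U$. Applied to single vertices, this gives minimum degree at least $a/2$ and $|U|\ge a$.

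\begin{lemma}\label{lem:random}
Let $G$ be $d$-semirandom with $d\ge2$, and let $0<s<1<t$. With probability at least $1-n(e^{-h(s)d/2}+e^{-h(t)d/2})$, every $G[U_i]$ has a spanning $(sd,td)$-expander. In that case the sets $U_i$ are the components of $G$.
\end{lemma}
\begin{proof}
We may couple $G[U_i]$ so that it contains $G(|U_i|,d/|U_i|)$. On functions with sum zero, the Laplacian of the latter graph is a sum of independent positive semidefinite matrices of norm at most $2$, with total expectation $dI$. Apply Theorem~\ref{thm:tropp} and sum over $i$.
\end{proof}

From now on the graph is fixed, and all probabilities refer to the algorithm. The following lemma holds for every partition, however unbalanced.

\begin{lemma}\label{lem:sample}
Let $R$ be an $(a,b)$-expander on $U$, where $|U|\le n$. Fix a partition of $U$, and write $X(v)$ for the part of $v$. Let $K>0$, and keep each edge $uv$ of $R$ independently with probability
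\[
q_{uv}\ge\min\Bigl\{1,\frac{K}{a\min\{|X(u)|,|X(v)|\}}\Bigr\}.
\]
Let $0<s<1<t$. With probability at least $1-n(e^{-h(s)K/2}+e^{-h(t)K/2})$, contracting the parts in the kept graph gives a connected graph of diameter at most
\[
1+\frac{\ln n}{\ln(1/\theta)},\qquad\text{where }\theta=\frac{tb-sa}{tb+sa}.
\]
\end{lemma}
\begin{proof}
Assume that there are at least two parts. Let $\mathcal F$ be the space of functions on $U$ that are constant on each part, with the inner product of $\mathbb R^U$. Let $\mathcal F_0\subseteq\mathcal F$ consist of those with sum zero. For an edge $uv$ of $R$ between different parts, define a random quadratic form by $Y_{uv}(f)=(f(u)-f(v))^2/q_{uv}$ if the edge is kept, and $Y_{uv}=0$ otherwise.

For $f\in\mathcal F$ we have
\[
(f(u)-f(v))^2\le2f(u)^2+2f(v)^2\le\frac{2\|f\|^2}{\min\{|X(u)|,|X(v)|\}} .
\]
So $Y_{uv}$ has norm at most $\tau=2a/K$ whenever $q_{uv}<1$. If $q_{uv}=1$, the form is deterministic, and we split it into equal pieces of norm at most $\tau$. Edges inside a part contribute nothing to the Laplacian form on $\mathcal F$. Hence the expectation of $\sum Y_{uv}$ has all its eigenvalues on $\mathcal F_0$ in $[a,b]$.

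Let $\Lambda$ be the self-adjoint operator on $\mathcal F$ with quadratic form $\sum Y_{uv}$. It annihilates the constants. By Theorem~\ref{thm:tropp}, with the stated probability its eigenvalues on $\mathcal F_0$ lie in $[sa,tb]$. Then $T=I-2\Lambda/(sa+tb)$ fixes the constants and has norm at most $\theta$ on $\mathcal F_0$. For any parts $X$ and $X'$,
\[
\langle\mathbf 1_X,T^\ell\mathbf 1_{X'}\rangle\ge\frac{|X||X'|}{|U|}-\theta^\ell\sqrt{|X||X'|},
\]
which is positive once $\theta^\ell<1/n$. The indicators of the parts form an orthogonal basis of $\mathcal F$. In this basis, an off-diagonal entry of $T$ is nonzero only if a kept edge joins the two parts. Therefore $X$ and $X'$ are at distance at most $\ell$.
\end{proof}

When $d$ is large enough to absorb logarithmic factors, the groups can serve as the parts.

\begin{lemma}\label{lem:dense}
Let $G$ be $d$-semirandom with $\ln^9n\le d\le n$. W.h.p., GroupAndSample finds its components in $\Oh(1+\log\log_dn)$ rounds with $\Oh(n)$ words.
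\end{lemma}
\begin{proof}
Put $\eta=d^{-1/8}$. By Lemma~\ref{lem:random}, w.h.p.\ every component has a spanning $(a,b)$-expander with $a=(1-\eta)d\ge d/2$ and $b=(1+\eta)d$. All degrees are then at least $d/4$, so Lemma~\ref{lem:group} leaves $\Oh(n\log n/d)\le n/\sqrt d$ groups. The expected number of sampled entries is at most
\[
\sum_X\sum_{v\in X}\frac{2\deg v}{\sqrt d\,|X|}\le\frac2{\sqrt d}\sum_X\max_{v\in X}\deg v=\Oh\Bigl(\frac{n\log^2n}{\sqrt d}\Bigr)=o\Bigl(\frac n{d^{1/4}}\Bigr),
\]
where $X$ ranges over the groups. W.h.p.\ there are at most $n/d^{1/4}$ sampled entries.

An edge is kept if either endpoint samples it. So Lemma~\ref{lem:sample} applies to each component with $K=\sqrt d$, $s=1-\eta$ and $t=1+\eta$. It fails with probability at most $2n\exp(-d^{1/4}/6)$, which allows a union bound over the components. Here $\theta=2\eta/(1+\eta^2)\le2\eta$. Thus each component of $G$ becomes a connected graph of diameter $\Oh(\log_dn)$, and Lemma~\ref{lem:finish} completes the proof.
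\end{proof}

At $d=\Theta(\log n)$ no logarithmic factor can be lost, and we turn to GrowAndSample. \emph{In the next three lemmas, every component of $G$ is assumed to have a spanning $(a,b)$-expander with $a\ge\frac12\ln n$.} In particular, there are at most $2n/\ln n$ components.

A cluster $C$ in a component $U$ is a \emph{minority} cluster if $|C|\le|U|/2$. Each component has at most one cluster that is not a minority cluster. For $v\in C$, let $\pi(v)$ be the probability that a probe of $v$ leaves $C$.

\begin{lemma}\label{lem:exit}
If $C$ is a minority cluster with head $u$, then $\pi(u)\ge\frac12$ or $\sum_{v\in C}\pi(v)\ge\frac18\ln n$.
\end{lemma}
\begin{proof}
If $\deg u\ge2|C|$, the first alternative holds because $G$ is simple. Otherwise all degrees in $C$ are below $2|C|$. At least $a|C|/2$ edges leave $C$, so the sum is at least $a/4$.
\end{proof}

\begin{lemma}\label{lem:probe}
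W.h.p., ProbeContraction leaves at most $n/x^2$ minority clusters, and labels every vertex with its cluster in $\Oh(\log\log n)$ rounds with $\Oh(n)$ words.
\end{lemma}
\begin{proof}
A minority cluster at the end of a phase is either unchanged or formed around a minority leader. So the number $N$ of minority clusters falls by at least the number of them that merge into a leader.

Consider a phase with $N\ge\sqrt n$. By Lemma~\ref{lem:exit}, each minority cluster obtains a pointer with probability at least $\min\{1/2,1-1/e\}=1/2$, independently of the others. Except with probability $e^{-\Omega(\sqrt n)}$, the number $Q$ that do so is at least $N/3$.

Fix the pointers. A cluster with five or more incoming pointers receives at least four from minority clusters, so there are at most $Q/4$ such clusters. Thus at least $3Q/4$ of our $Q$ clusters toss a coin, and each of those merges with probability at least $1/4$. The number of minority clusters that merge depends on at most $2Q$ coins, and one coin changes it by at most $5$. By McDiarmid's inequality, it is at least $Q/8\ge N/24$ except with probability $e^{-\Omega(\sqrt n)}$.

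Hence w.h.p.\ $N\le\max\{\sqrt n,(23/24)^in\}$ after every phase $i$, which proves the first claim. It also follows that the number of clusters and probes in phase $i$ is w.h.p.
\[
t_i=\Oh\bigl((23/24)^in+n/\log n\bigr).
\]

We keep one record per cluster, with its size and head. A phase costs $\Oh(1)$ rounds and $\Oh(t_i)$ words once the clusters of the endpoints of all probes are known. Relabeling all vertices in every phase would be too expensive, so we find these clusters as follows.

Name each cluster by one of its vertices. When the cluster merges into a leader, that vertex stores the name of the leader as its parent. During the first $J=\lceil\sqrt{\log\log n}\rceil$ phases we follow parents, at most $i$ times in phase $i$. This takes $\Oh(J^2)$ rounds and $\Oh(\sum_{i\le J}it_i)=\Oh(n)$ words.

Next we label every vertex with its cluster after phase $J$. We go through the phases in reverse order, and each vertex that acquired its parent in the current phase copies the label of that parent. Each vertex does this at most once, so the cost is $\Oh(J)$ rounds and $\Oh(n)$ words.

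Only $\Oh(n/\log\log n)$ clusters exist after phase $J$. In the remaining $\Oh(\log\log n)$ phases we maintain a table that maps them to the current clusters. Two lookups then locate any vertex, and each phase costs $\Oh(1)$ rounds and $\Oh(n/\log\log n)$ words. A last lookup per vertex gives the final labels.
\end{proof}

We now show that Steps~1--3 surround every vertex by a ball whose size is proportional to its degree.

\begin{lemma}\label{lem:balls}
W.h.p., Steps~1--3 of GrowAndSample take $\Oh(1)$ rounds and $\Oh(n)$ words, and afterwards $|B_F(v,r)|\ge\frac14\deg v$ for every vertex $v$, where $r=\Oh(x\log n)$.
\end{lemma}
\begin{proof}
\emph{Step 1.} There are at most $n/x^2+2n/\ln n$ clusters, so the step makes $\Oh(n)$ probes. By Lemma~\ref{lem:exit}, a minority cluster fails to be open with probability at most $n^{-k/8}$. We may therefore assume that all minority clusters are open. An open cluster lies in a component with at least two clusters, and at least half of the clusters of such a component are minority clusters. So these components contain at most $2n/x^2$ clusters altogether.

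\emph{Step 2.} At most $(2n/x^2)\cdot x\cdot x=2n$ entries are read. We claim that afterwards every vertex $v$ of a component $U$ satisfies
\begin{equation}\label{eq:small}
|B_F(v,x)|\ge\min\{x,|U|/2\}.
\end{equation}
Suppose not. The ball has fewer than $x$ vertices, so it is a whole component $Y$ of $F$, and $|Y|<|U|/2$. Every cluster in $Y$ is then open and has size less than $x$. Every vertex of $Y$ has fewer than $x$ neighbors in $F$, so it has read its entire list. Thus no edge of $G$ leaves $Y$, contradicting the connectivity of $U$.

\emph{Step 3.} By Lemma~\ref{lem:group}, the grouping costs $\Oh(n)$ words and the number of probes is
\[
\Oh\bigl(n\log^2n/x+(n/x^2)\log n\bigr)=o(n).
\]
Fix a vertex $v$ in a component $U$. If its cluster is not a minority cluster, or if $|U|\le2x$, then already $|B_F(v,x)|\ge|U|/2\ge\frac12\deg v$.

Otherwise, apply Lemma~\ref{lem:partition} to~\eqref{eq:small}. It partitions $U$ into parts of size at least $x/2$ and diameter $\Oh(x\log n)$ in $F$, and this partition is determined before Step~3. Let $u$ be the representative of the head of the cluster of $v$, and let $j$ be its class. Then $u$ is within distance $2$ of $v$ in $F$. Since the head has maximum degree in its cluster, $\deg u\ge2^j>\frac12\deg v$.

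Reveal the $t\ge k(2^j/x+\ln n)$ probes of $u$ one at a time. As long as the parts hit so far have fewer than $2^{j-1}$ vertices in total, the next probe hits a new part with probability at least $1/2$. The total reaches $2^{j-1}$ after at most $\lceil2^j/x\rceil\le t/4$ new parts. So it fails to do so with probability at most
\[
\mathbb P[\mathrm{Bin}(t,\tfrac12)\le t/4]\le e^{-t/8}\le n^{-k/8}.
\]
All the parts hit lie within distance $\Oh(x\log n)$ of $v$, and $2^{j-1}>\frac14\deg v$. A union bound finishes the proof.
\end{proof}

\begin{theorem}\label{thm:sparse}
Let $G$ be stored as adjacency lists, and suppose that every component has a spanning $(a,b)$-expander with $a\ge\frac12\ln n$. W.h.p., GrowAndSample finds the components of $G$ in $\Oh(\log\log n+\log(b/a))$ rounds with $\Oh(n)$ words of total communication. It is not given $a$, $b$ or the expanders.
\end{theorem}
\begin{proof}
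Condition on the run up to the end of Step~3, and assume the conclusions of Lemmas~\ref{lem:probe} and~\ref{lem:balls}. Fix a component $U$. Lemma~\ref{lem:partition}, with $g(v)=\max\{1,\frac14\deg v\}$, partitions $U$ into parts of diameter $\Oh(x\log^2n)$ in $F$ such that $|X(v)|\ge\frac18\deg v$ for all $v$.

Step~4 costs $\Oh(n)$ words. It keeps the edges independently, and an edge $uv$ is kept with probability at least
\[
\min\Bigl\{1,\frac k{\min\{\deg u,\deg v\}}\Bigr\}\ge\min\Bigl\{1,\frac k{8\min\{|X(u)|,|X(v)|\}}\Bigr\}.
\]
Apply Lemma~\ref{lem:sample} to the expander on $U$, with $K=ak/8\ge\frac k{16}\ln n$, $s=\frac16$ and $t=3$. Except with probability $2n^{1-k/64}$, the kept edges connect the parts with diameter $\Oh((b/a)\log n)$. By a union bound, w.h.p.\ $F$ has the same components as $G$, each of diameter $\Oh((b/a)x\log^3n)$.

Contracting the clusters does not increase distances. The contracted graph has $\Oh(n)$ edges. Its non-isolated nodes come from components with at least two clusters, so there are at most $2n/x^2\le n/\ln^5n$ of them. By Lemma~\ref{lem:thin}, Thinning leaves at most $n/\ln n$ edges and component diameters at most $(b/a)\log^{\Oh(1)}n$. Lemma~\ref{lem:finish} now finds the components within the stated bounds.
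\end{proof}

\begin{theorem}\label{thm:main}
Fix $c>0$ and $0<\delta<1$, and let $(4+4c)\ln n\le d\le n$. Let $G$ be a $d$-semirandom graph stored as adjacency lists on machines that have $\Oh(n^\delta)$ words each and share a random seed of $\Oh(\log n)$ words. Given $d$, the connected components of $G$ can be found with probability $1-\Oh(n^{-c})$ in $\Oh(1+\log\log_dn)$ rounds, with $\Oh(n)$ words of total communication. If $d$ is not given, the same holds with $\Oh(\log\log n)$ rounds.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:random}, every component has a spanning $(d/6,3d)$-expander, except with probability $2ne^{-d/4}\le2n^{-c}$. Since $d/6\ge\frac12\ln n$, Theorem~\ref{thm:sparse} gives $\Oh(\log\log n)$ rounds without knowledge of $d$. If $d<\ln^9n$, this is $\Oh(\log\log_dn)$. For larger $d$ we use Lemma~\ref{lem:dense}.
\end{proof}

\section{Lower bounds}\label{sec:lb}

The communication in Theorem~\ref{thm:main} is needed just to deliver the answer to the workers. For square $n$ and $d\le\sqrt n$, any disjoint union of cliques of size $\sqrt n$ is $d$-semirandom. There are $2^{\Theta(n\log n)}$ such graphs, all with the same degrees, so the workers must receive $\Omega(n)$ words.

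For the number of rounds we use the \emph{one-versus-two cycles conjecture}, in the form given in~\cite{cc}. It says that for every constant $\delta'<1$, polynomially many machines with $\Oh(N^{\delta'})$ words each cannot distinguish w.h.p.\ one cycle of length $N$ from two cycles of length $N/2$ in $o(\log N)$ rounds. Conditional lower bounds in terms of the diameter appear in~\cite{bdelm,cc}. We follow their plan of repeatedly shortening the cycles, but every call we make is on an essentially semirandom input.

\begin{theorem}\label{thm:lb}
Assume the one-versus-two cycles conjecture, and let $d=d(n)$ satisfy $4\ln n\le d\le n^{o(1)}$. No MPC algorithm with polynomially many machines of $\Oh(n^\delta)$ words finds the components of every $d$-semirandom graph w.h.p.\ in $o(\log\log_dn)$ rounds. This holds even with adjacency lists, a shared seed and no bound on total communication.
\end{theorem}
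\begin{proof}
Suppose that such an algorithm takes $T(n)$ rounds. Given a cycle instance on $N$ vertices, choose a constant $\varepsilon>0$ with $(1+\varepsilon)\delta<1$. Put $n'=\lceil N^\varepsilon\rceil$, $n=2Nn'$ and $\Delta=\lceil3d(n)\rceil$. Let $\ell$ be the largest integer with $\sum_{j<\ell}\Delta^j<n'$. Then $\ell=\Theta(\log_dn)$, which tends to infinity.

Let $W$ be a graph on $n'$ vertices arranged in layers $0,\dots,\ell$. Layer $j<\ell$ has $\Delta^j$ vertices, and layer $\ell$ has the rest. Two vertices are adjacent when their layers differ by at most one.

Every graph $R$ on $n'$ vertices with maximum degree at most $\Delta$ is contained in a copy of $W$. Take a random vertex as layer $0$. For $1\le j<\ell$, form layer $j$ from the unplaced $R$-neighbors of layer $j-1$, and pad it to size $\Delta^j$ with random unplaced vertices. The remaining vertices form layer $\ell$.

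Apply this to $R\sim G(n',d/n')$, and output the complete graph instead if some degree exceeds $\Delta$. The resulting distribution belongs to $\G(n',d/n')$. The exception has probability at most $n'e^{-h(3)d}\le n'n^{-5}$, and otherwise the copy of $W$ is uniformly random, by symmetry. Consequently, a uniformly random relabeling of $2N$ disjoint copies of $W$, conditioned on its partition into components, is within total variation distance $n^{-4}$ of a $d$-semirandom graph. The algorithm thus succeeds on it with probability $1-n^{-\Omega(1)}$.

Now let $\varphi$ be a permutation of a set $A$ of size $2N$. For each $e\in A$ and $0\le j\le\ell$, create a clique $B(e,j)$ of the size of layer $j$. For $j<\ell$, join it completely to $B(\varphi(e),j+1)$. This graph consists of $2N$ copies of $W$. It can be built, randomly relabeled and sorted into lists in $\Oh(1)$ rounds on polynomially many machines, and a seed can be broadcast in the same time. The cliques $B(e,0)$ and $B(e',j)$ are in one component exactly when $e'=\varphi^j(e)$. So one call to the algorithm and one sort yield all of $\varphi,\varphi^2,\dots,\varphi^\ell$.

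Let $A$ be the set of oriented edges of the cycle instance, and let $\sigma$ map $(u,v)$ to the edge $(v,w)$ with $w\ne u$. There are two cycles if and only if $\sigma^{N/2}$ is the identity. Apply the construction successively to $\sigma,\sigma^\ell,\sigma^{\ell^2},\dots$, and compose the powers given by the base-$\ell$ digits of $N/2$. Each composition takes $\Oh(1)$ rounds. Since $T(n)=o(\log\ell)$, the total number of rounds is
\[
\Oh\bigl((T(n)+1)\log N/\log\ell\bigr)=o(\log N).
\]
Each machine has $\Oh(N^{(1+\varepsilon)\delta})$ words, and the error probability is $N^{-\Omega(1)}$. This contradicts the conjecture.
\end{proof}

\end{document}
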